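\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\E{E}
\DeclareMathOperator\PP{P}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\sign{sign}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bGa}{\mathbf{\Gamma}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mC}{\mathcal{C}}

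\begin{document}
\title{Optimal confidence intervals and tests for the circularly-symmetric fractional Brownian motion at maximal asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coeurjolly and Porcu built confidence intervals with length of order $n^{-1/2}$ for the Hurst exponent $H$ of a circularly-symmetric fractional Brownian motion whose variance and asymmetry parameter $\eta$ are known. We determine, for $\eta\neq0$, how far this order can be improved by confidence sets with uniform asymptotic coverage. It is optimal at interior points of the admissible range of $H$. At the two endpoints, where $|\eta|=|\tan(\pi H)|$, the smallest expected length is equivalent to an explicit constant times $n^{-2H-1}(\log n)^{2H+1/2}$. The same rate is the detection limit for testing that the spectrum is one-sided, and the optimal local power is reached with all parameters unknown. The logarithmic factor is missed by Whittle's approximation. It comes from a uniform counting formula for the eigenvalues of the covariance matrix relative to its complex conjugate.
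\end{abstract}

\section{Introduction}

A complex-valued signal, unlike a real one, can carry different amounts of power at positive and negative frequencies. In the extreme case of an analytic signal, one half of the frequency axis carries none. A basic self-similar model for such an imbalance is the circularly-symmetric fractional Brownian motion (circular fBm) of \citet{CP16}. Its unit increments have covariance function
\begin{equation}\label{eq:gamma}
\gamma(k)=\sigma^2\{1-\ii\eta\sign(k)\}\left(|k-1|^{2H}-2|k|^{2H}+|k+1|^{2H}\right),\qquad k\in\mathbb Z,
\end{equation}
where $|\eta|\le|\tan(\pi H)|$ \citep{ACLP13}. We speak of maximal asymmetry when equality holds. The spectrum in continuous time is then one-sided, as for the analytic process used by \citet{U09}.

As an application of their simulation method, \citet[Section~5.2]{CP16} take $\sigma$ and $\eta$ as known and compare the lengths of three confidence intervals for $H$. All three rest on a $\sqrt n$-consistent estimator; see also \citet{CP17}. The present paper asks how short a confidence interval can be in that setting.

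For real fractional Gaussian noise the rate $n^{-1/2}$ is optimal and the information is given by Whittle's formula \citep{D89,CGLL13}. The work closest to ours is that of \citet{SSH14}, who estimate the scale of a weak real Gaussian signal in additive noise. They write the Fisher information in terms of the eigenvalues of one covariance matrix relative to another, and they reach it with a two-step estimator. We use both ideas. Their closed forms concern white or differenced white noise and are of Whittle type. Traces and extreme eigenvalues for pairs of singular Toeplitz symbols are studied by \citet{RS11} and \citet{R12}, for singularities with the same exponent on both sides. These results do not apply to \eqref{eq:gamma} at maximal asymmetry, where the spectral density has exponent $1-2H$ on one side of the origin and exponent $2$ on the other. We know of no earlier information bound in this situation.

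We show that at maximal asymmetry the optimal expected length is of order
\[
n^{-2H-1}(\log n)^{2H+1/2},
\]
and we compute the constant. We also give a lower bound, uniform over the admissible values of $H$, which interpolates between this rate and $n^{-1/2}$. The fast rate for $H$ relies on $\eta$ being known, because what the data determine so precisely is the share of power carried by the weak half of the spectrum. When this share is small, we estimate it efficiently with all parameters unknown. This gives a test of one-sidedness with optimal local power.

The main tool is a counting formula for relative eigenvalues. Each count is the number of positive eigenvalues of an indefinite Toeplitz matrix. We show that, up to a bounded error, this number lies between two numbers of zeros of pseudo-Jacobi polynomials (see \citet{BO01} for this family).

Section~\ref{sec:back} fixes the notation. Section~\ref{sec:info} describes the eigenvalues and the Fisher information. Confidence intervals and tests are treated in Section~\ref{sec:app}. All proofs are in the Appendix.

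\section{Background and notation}\label{sec:back}

We observe $\bZ=\{Z(0),\dots,Z(n-1)\}^\top$, a centered circular complex normal vector of $n$ consecutive increments, with covariance matrix $\bGa$. Throughout, $s=2H+1\in(1,3)$. For an integrable real function $\phi$ on $(0,\pi)$, let $\bT_n(\phi)$ be the $n\times n$ matrix with entries $\int_0^\pi e^{2\ii(j-k)t}\phi(t)\,dt$. The frequency is thus $2t$, and the associated Hermitian form is $\int_0^\pi|P(e^{2\ii t})|^2\phi(t)\,dt$ on polynomials $P$ of degree less than $n$. Define
\[
A(t)=\sum_{k\ge0}(t+k\pi)^{-s},\qquad g(t)=\sin^2(t)A(t),\qquad f(t)=g(\pi-t),
\]
and let $\bF=\bT_n(f)$ and $\bG=\bT_n(g)$. These matrices are positive definite, and each is the entrywise conjugate of the other. Folding the spectral density of the increments \citep[Proposition~5]{ACLP13} gives
\begin{equation}\label{eq:model}
\bGa=\bGa(v,H,p)=v\{(1-p)\bF+p\bG\},
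\end{equation}
where
\[
p=\frac{1+\eta\cot(\pi H)}2\in[0,1],\qquad v=\frac{2^{4-s}\sigma^2\,\Gamma(s)\sin(\pi H)}{\pi}.
\]
The parameter $p$ is the share of the variance carried by positive frequencies in continuous time. Maximal asymmetry means $p\in\{0,1\}$. Conjugating $\bZ$ exchanges $p$ and $1-p$, so we concentrate on $p\le1/2$. The family \eqref{eq:model} is also defined at $H=1/2$, and this value is allowed below.

The ratio $\rho=g/f$ decreases strictly from $\infty$ to $0$, with $\rho(\pi/2)=1$ and
\begin{equation}\label{eq:rho}
\rho(t)\sim\zeta(s)^{-1}(\pi/t)^s,\qquad t\to0,
\end{equation}
where $\zeta$ is the Riemann zeta function. Let $\mu_1\ge\dots\ge\mu_n>0$ be the eigenvalues of $\bF^{-1}\bG$. The Fisher information about $p$ is
\begin{equation}\label{eq:I}
I_n(H,p)=\tr\{(\bGa^{-1}\partial_p\bGa)^2\}=\sum_{j=1}^na_j^2,\qquad a_j=\frac{\mu_j-1}{1+p(\mu_j-1)}.
\end{equation}
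With $\mathrm B$ the beta function, the relevant scales are
\begin{equation}\label{eq:scales}
\ell_n=\frac{s\log n}{\pi},\qquad
\Delta_n=\zeta(s)\left(\frac{\ell_n}{\pi n}\right)^s,\qquad
r_n=\frac{\zeta(s)\,s^{s-1/2}}{\pi^{2s-1}\,\mathrm B(2s-1,\frac32)^{1/2}}\;\frac{(\log n)^{s-1/2}}{n^{s}}.
\end{equation}
We write $\Delta_n(H)$ and $r_n(H)$ when the exponent has to be specified.

Parameters may depend on $n$, but $H$ always stays in a compact subset of $(0,1)$. Positive constants $c,C$, and the constants implied by $\mathcal O$ and $\asymp$, are uniform on that subset. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$. Finally, $\Phi$ is the standard normal distribution function, $\alpha\in(0,1)$ is fixed and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\section{Fisher information near maximal asymmetry}\label{sec:info}

\subsection{Eigenvalues of $\bF^{-1}\bG$}

A circulant approximation would replace $\mu_j$ by $\rho(\pi j/n)$. The first result gives the correction, which is of leading order for the largest eigenvalues.

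\begin{proposition}\label{prop:eig}
(i) Uniformly in $n\ge1$ and $\tau\in(0,\pi/2]$,
\begin{equation}\label{eq:count}
\#\{j:\mu_j>\rho(\tau)\}=\frac1\pi\int_0^{n\tau}\left\{1-\frac{\log\rho(\tau)}{\pi x}\right\}_+^{1/2}dx+\mathcal O\{\log(2+n\tau)\}.
\end{equation}
(ii) As $n\to\infty$, $\mu_1\sim1/\Delta_n$.
\end{proposition}

The result has an interpretation in terms of filters. To see the weak side of the spectrum close to the origin, a filter of length $n$ must attenuate the strong side by a power of $n$. This requires a transition band of width of order $(\log n)/n$, and the frequencies in that band are lost.

\subsection{Asymptotic behaviour of the information}

\begin{proposition}\label{prop:info}
(i) For large $n$, uniformly in $p\in[0,1/2]$,
\[
I_n(H,p)\asymp n\,(p+\Delta_n)^{1/s-2}\qquad\text{and}\qquad \max_ja_j^2\le C\,I_n(H,p)/\log n.
\]
(ii) If $p=p_n\to0$, then
\begin{equation}\label{eq:Iasym}
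I_n(H,p)\sim\frac{\ell_n}{\pi}\int_1^\infty\frac{(1-1/y)^{1/2}}{(p+\Delta_ny^s)^2}\,dy.
\end{equation}
In particular, $I_n(H,p)\sim r_n^{-2}$ when $p=o(\Delta_n)$.
\end{proposition}

\begin{remark}
If $p\to0$ and $p/\Delta_n\to\infty$, the right-hand side of \eqref{eq:Iasym} is equivalent to $\zeta(s)^{-1/s}\Gamma(1+1/s)\Gamma(2-1/s)\,np^{1/s-2}$, in agreement with Whittle's formula. At $p=0$, Whittle's integral is infinite. Its discrete version $\sum_{j=1}^{n-1}\{\rho(\pi j/n)-1\}^2$ is of order $n^{2s}$, so it overstates the information by a factor of order $(\log n)^{4H+1}$.
\end{remark}

\section{Applications}\label{sec:app}

Both applications use the following statistics. Let $S_1$ and $S_2$ be the empirical means of $|Z(j+1)-Z(j)|^2$ and $|Z(j+3)+Z(j+2)-Z(j+1)-Z(j)|^2$. For every $p$,
\[
\E S_1=2\sigma^2(4-4^H),\qquad \E S_2=4^H\E S_1.
\]
Solving these moment equations gives pilot estimators $(\tilde v,\tilde H)$, of the discrete variations type used by \citet{CP16}. We set $(\tilde v,\tilde H)=(1,1/2)$ if there is no solution with $H\in(0,1)$. Next, for a trial value $\vartheta=(v,H,p)$ and $\bGa=\bGa(\vartheta)$, one step of Fisher scoring in $p$ gives
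\begin{equation}\label{eq:score}
\mS(\vartheta)=p+I_n(H,p)^{-1}\tr\left\{\bGa^{-1}(\partial_p\bGa)\bGa^{-1}(\bZ\bZ^*-\bGa)\right\}.
\end{equation}

\subsection{Confidence intervals for the Hurst exponent}

In this subsection $\sigma$ and $\eta\ne0$ are fixed and known. The admissible exponents form the interval $\mH=[h,1-h]$, where $h=\pi^{-1}\arctan|\eta|$. After conjugating $\bZ$ if necessary, we assume $\eta<0$. Then $v=v(H)$ and $p=p(H)$ are smooth, and $p(H)$ increases from $0$ to $1$ on $\mH$ with positive derivative. At both endpoints this derivative equals
\[
\kappa=\frac{\pi(1+\eta^2)}{2|\eta|}.
\]
A sequence of jointly measurable random sets $\mC_n\subset\mH$ is called honest if
\[
\liminf_{n\to\infty}\ \inf_{H\in\mH}\PP_H(H\in\mC_n)\ge1-\alpha .
\]
The Lebesgue measure of $\mC_n$ is denoted by $|\mC_n|$.

\begin{proposition}\label{prop:CI}
(i) There is $c=c(\eta,\alpha)>0$ such that every honest sequence satisfies, for all large $n$ and all $H\in\mH$,
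\[
\E_H|\mC_n|\ge\frac c{\sqrt n}\left\{\min(H-h,1-h-H)+\left(\frac{\log n}n\right)^{s}\right\}^{1-1/(2s)}.
\]
(ii) If $H\in\{h,1-h\}$, every honest sequence satisfies
\begin{equation}\label{eq:sharp}
\liminf_{n\to\infty}\frac{\E_H|\mC_n|}{r_n(H)}\ge\frac{(1-\alpha)z_\alpha+\Phi'(z_\alpha)}{\kappa}.
\end{equation}
(iii) There is an honest sequence of intervals for which the ratio in \eqref{eq:sharp} converges to the right-hand side at both endpoints.
\end{proposition}

The intervals in (iii) are explicit. Let $e_n=n^{-1/2}\log n$ and $\delta_n=(\log n)^{-1/4}$. If $|\tilde H-h|\le e_n$, compute $\tilde p=\mS\{v(h),h,0\}$ and take
\begin{equation}\label{eq:interval}
\mC_n=\left[h,\ h+\kappa^{-1}(1+\delta_n)\{\tilde p+z_\alpha r_n(h)\}_+\right]\cap\mH.
\end{equation}
If $|\tilde H-(1-h)|\le e_n$, use the mirror construction at $1-h$ with the conjugated data. Otherwise take $[\tilde H-e_n,\tilde H+e_n]\cap\mH$. This last choice only secures coverage, and no optimality is claimed for it.

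At a fixed interior point, such as those in the simulation study of \citet{CP16}, part (i) shows that the order $n^{-1/2}$ cannot be improved. At an endpoint, it can be divided by $(n/\log n)^{2H+1/2}$ and by no larger order.

\subsection{Testing for a one-sided spectrum}

All three parameters are now unknown. We estimate $p$ as follows.

\medskip
\noindent{\it Step 1.} Round $\log\tilde v$ to the nearest point of $n^{-1/2}\mathbb Z$, and $\tilde H$ to the nearest point of $n^{-1/2}\mathbb Z\cap(0,1)$. This gives $(\bar v,\bar H)$.

\noindent{\it Step 2.} Let $\bar p$ be the point nearest to $\mS(\bar v,\bar H,0)$ in the grid
\[
\left\{\Delta_n(\bar H)\big(e^{k/\sqrt{\log n}}-1\big):k=0,1,\dots\right\}\cap[0,1/2].
\]
\noindent{\it Step 3.} Set $\hat p=\mS(\bar v,\bar H,\bar p)$.

\medskip
The rounding is Le Cam's discretization device; see \citet[Section~5.7]{V98}.

\begin{proposition}\label{prop:test}
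Assume that $(v,H)$ stays in a compact subset of $(0,\infty)\times(0,1)$, and fix $u\ge0$.\\
(i) Let $p=p_n\to0$ and $I=I_n(H,p)$. Under $(v,H,p)$, the variable $I^{1/2}(\hat p-p)$ converges in distribution to $N(0,1)$. Moreover, the log-likelihood ratio of $(v,H,p+uI^{-1/2})$ to $(v,H,p)$ equals
\[
uI^{1/2}(\hat p-p)-u^2/2+o_{\PP}(1).
\]
(ii) The test which rejects $p=0$ when $\hat p>z_\alpha r_n(\bar H)$ has asymptotic level $\alpha$, and its power at $p=ur_n(H)$ tends to $\Phi(u-z_\alpha)$. No test of asymptotic level $\alpha$ has a larger limiting power, even if it uses the true $v$ and $H$.
\end{proposition}

\begin{remark}
Suppose that $\eta<0$ is known, and define $\hat H\in(0,1)$ by $p(\hat H)=\hat p$. By the delta method, $\kappa I_n\{H,p(H)\}^{1/2}(\hat H-H)\to N(0,1)$ along every admissible sequence $H\to h$. The rate in Proposition~\ref{prop:CI}~(i) is therefore attained by one estimator, whatever the speed at which $H$ approaches the endpoint.
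\end{remark}

\begin{remark}
The results are asymptotic. At maximal asymmetry the information comes from a number of eigenvalues of order $\log n$, so convergence should be expected to be slow. In practice $r_n$ would be replaced by its exact counterpart $I_n(H,0)^{-1/2}$.
\end{remark}

\appendix
\section{Proofs}

\subsection{Auxiliary lemmas on Toeplitz matrices}

Let $\nu_n(\phi)$ be the number of positive eigenvalues of $\bT_n(\phi)$. It is non-decreasing in $\phi$. Polynomials in $z$ are evaluated at $z=e^{2\ii t}$. The first lemma is a standard interlacing argument.

\begin{lemma}\label{lem:inertia}
If $U\neq0$ is a polynomial of degree at most $k$, then $\nu_n(|U|^2\phi)\le\nu_{n+k}(\phi)$ and $|\nu_n(|U|^2\phi)-\nu_n(\phi)|\le k$.
\end{lemma}

\begin{proof}
The forms of $\bT_n(|U|^2\phi)$ and $\bT_n(\phi)$ are restrictions of the form of $\bT_{n+k}(\phi)$ to subspaces of codimension $k$. Both counts thus lie in $[\nu_{n+k}(\phi)-k,\nu_{n+k}(\phi)]$.
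\end{proof}

For $\tau\in(0,\pi/2]$ and $b\in\mathbb R$, introduce the model symbol
\[
\psi_b(t)=(\sin t)^{2-s}\sin(\tau-t)\,e^{2bt}.
\]

\begin{lemma}\label{lem:model}
(i) If $2b\cot\tau\ge n+1$, then $\nu_n(\psi_b)=0$.\\
(ii) If $\ell\ge0$, $|2b-\ell|\le C$ and $b^2\tau\le C$, then
\[
\nu_n(\psi_b)=\frac1\pi\int_0^{n\tau}(1-\ell/x)_+^{1/2}dx+\mathcal O\{\log(2+n\tau)\}.
\]
\end{lemma}

\begin{proof}
Put $\beta=1-H$, $N=n+\beta$, $u=\cot t$ and $W(u)=(\sin t)^{2N}e^{2bt}$. The identity $e^{-\ii(n-1)t}P(e^{2\ii t})=(\sin t)^{n-1}\tilde P(u)$ defines a linear bijection $P\mapsto\tilde P$ of the polynomials of degree less than $n$, and
\[
\int_0^\pi|P|^2\psi_b\,dt=\sin\tau\int_{\mathbb R}|\tilde P(u)|^2(u-\cot\tau)W(u)\,du.
\]
The weight $W$ has finite moments up to order $2n-1$. Hence there is a monic polynomial $R$ of degree $n$ orthogonal to all lower degrees, with simple real zeros $u_j$. The Gauss formula at these zeros has positive weights and is exact up to degree $2n-1$. It diagonalizes the last form in the coordinates $\tilde P(u_j)$. So $\nu_n(\psi_b)=\#\{j:u_j>\cot\tau\}$, which is the number of zeros in $(0,\tau)$ of
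\[
Y(t)=(\sin t)^Ne^{bt}R(\cot t).
\]

The operator
\[
\mathcal Ly=W^{-1}\{(1+u^2)Wy'\}'=(1+u^2)y''+2\{(1-N)u-b\}y'
\]
does not raise degrees. If $\deg y<n$, then $\int(\mathcal LR)yW=\int R(\mathcal Ly)W=0$, because the boundary terms are $\mathcal O(|u|^{-2\beta})$. Comparing leading coefficients gives $\mathcal LR=-n(n-1+2\beta)R$. In the variable $t$ this reads
\begin{equation}\label{eq:ode}
Y''+\left\{N^2-b^2-2Nb\cot t+\frac{\beta(1-\beta)}{\sin^2t}\right\}Y=0.
\end{equation}

(i) The function $V=Y/(\sin t)^\beta$ is smooth at $0$, with $V(0)=1$. By \eqref{eq:ode},
\[
\{(\sin t)^{2\beta}V'\}'=(2Nb\cot t+b^2+\beta^2-N^2)(\sin t)^{2\beta}V.
\]
The coefficient on the right is positive on $(0,\tau)$. Integrating from $0$ shows that $V$ increases as long as it is positive, so it has no zero there.

(ii) In the variable $x=Nt\in(0,N\tau)$, equation \eqref{eq:ode} becomes $Y_{xx}+QY=0$. Since $\cot t=1/t+\mathcal O(t)$, $(\sin t)^{-2}=t^{-2}+\mathcal O(1)$ and $b^2/N^2\le b^2\tau/x$,
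\[
Q(x)=1-\frac\ell x+\frac{\beta(1-\beta)}{x^2}+\mathcal O(1/x).
\]
We count zeros in three ranges, each intersected with $(0,N\tau)$. On $(0,1]$ we have $Q\le C/x+1/(4x^2)$, and Sturm comparison with the Bessel solution $\sqrt xJ_0(2\sqrt{Cx})$ gives $\mathcal O(1)$ zeros. On $[1,\ell+1]$, $Q$ is bounded above, and $Q\le0$ for $x\le\ell-C$. This again gives $\mathcal O(1)$ zeros. For $x\ge\ell+1$, let $k=(1-\ell/x)^{1/2}$ and let $\varphi$ be a continuous argument of $Y_x+\ii kY$. Then
\[
\varphi'=k+\frac{Q-k^2}{k}\sin^2\varphi+\frac{k'}k\sin\varphi\cos\varphi=k+\mathcal O\left(\frac1{x-\ell}\right).
\]
The zeros of $Y$ are the points where $\varphi\in\pi\mathbb Z$, and $\varphi'=k>0$ at such points. Integration gives the result, since replacing $N\tau$ by $n\tau$ costs $\mathcal O(1)$.
\end{proof}

The next lemma reduces our problem to the model symbol. Put
\[
q(t)=\sinh^2\tau+\sin^2t=\tfrac14e^{2\tau}|1-e^{-2\tau}z|^2.
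\]

\begin{lemma}\label{lem:compare}
Let $\lambda=\rho(\tau)$ and $\ell=\pi^{-1}\log\lambda$. There are an integer $M$ and a number $L$, both independent of $\tau\in(0,\pi/2]$ and uniform in $H$, such that
\[
c_1\,q^M\psi_{\ell/2+L}\le g-\lambda f\le c_2\,q^{-M}\psi_{\ell/2-L}\qquad\text{on }(0,\pi),
\]
where $c_1,c_2>0$ may depend on $\tau$ and $H$.
\end{lemma}

\begin{proof}
The function
\[
m(t)=\frac{g(t)-\lambda f(t)}{\psi_0(t)}=(\sin t)^sA(\pi-t)\,\frac{\rho(t)-\rho(\tau)}{\sin(\tau-t)}
\]
is positive and smooth on $(0,\pi)$. On $(0,3\pi/4]$, differentiating $\rho(t)=A(t)/A(\pi-t)$ gives $-\rho'\asymp t^{-s-1}$ and $|\rho''|\le Ct^{-s-2}$. The mean of $-\rho'$ between $t$ and $\tau$ is thus of order $\min(t,\tau)^{-s}/\max(t,\tau)$. On $[3\pi/4,\pi)$ we have $\lambda-\rho(t)\asymp\lambda$ and $\sin(t-\tau)\asymp\pi-t+\tau$. Therefore
\[
\tau m(t)\asymp\begin{cases}(1+t/\tau)^{s-1},&t\le3\pi/4,\\ e^{\pi\ell}\{1+(\pi-t)/\tau\}^{-1},&t\ge3\pi/4,\end{cases}
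\]
and $|(\log m)'|\le C/\tau$ on $[\tau/2,3\tau/2]$. Define
\[
\Xi(t)=\log\frac{m(t)}{m(\tau)}-\ell(t-\tau),\qquad\Theta(t)=\log\frac{q(t)}{q(\tau)}.
\]
Note that $\Theta\ge-\log2$ and $\Theta=2\log(1+\tau^{-1}\sin t)+\mathcal O(1)$. By \eqref{eq:rho}, $0\le\ell\le C\log(1+1/\tau)$. Concavity then gives $\ell y\le C\log(1+y/\tau)$ for $y\in[0,\pi]$. Using this with $y=\tau$, $t$ and $\pi-t$, we obtain
\[
|\Xi|\le C(1+\Theta)\ \text{ on }(0,\pi),\qquad|\Xi(t)|\le C|t-\tau|/\tau\ \text{ for }t\le3\tau/2.
\]
We claim that, for suitable $M$ and $L$,
\begin{equation}\label{eq:claim}
|\Xi(t)|\le\sign(t-\tau)\{M\Theta(t)+2L(t-\tau)\}.
\end{equation}
Suppose first that $\tau\le\pi/3$. Since $q(t)-q(\tau)=\sin(t-\tau)\sin(t+\tau)$, we have $\sign(t-\tau)\Theta\ge c|t-\tau|/\tau$ for $t\le3\tau/2$, and $\Theta\ge c$ on $[3\tau/2,\pi/2]$. So \eqref{eq:claim} holds on $(0,\pi/2]$ for large $M$. For $t\ge\pi/2$ we have $|\Xi|\le M(1+\Theta)$ and $t-\tau\ge\pi/6$, so $L\ge M$ suffices. If $\tau\ge\pi/3$, then $|\Xi|+M|\Theta|\le C(1+M)|t-\tau|$ on $(0,\pi)$, and it is enough to enlarge $L$.

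Now $g-\lambda f$ is a positive constant times $e^{\Xi}\psi_{\ell/2}$, and $\psi_{\ell/2}$ has the sign of $\tau-t$. On each side of $\tau$, \eqref{eq:claim} gives
\[
e^{M\Theta+2L(t-\tau)}\psi_{\ell/2}\le e^\Xi\psi_{\ell/2}\le e^{-M\Theta-2L(t-\tau)}\psi_{\ell/2}.\qedhere
\]
\end{proof}

For covariance matrices $\bGa,\bGa'$, write $\bD(\bGa,\bGa')=\bGa^{-1/2}\bGa'\bGa^{-1/2}-\bI$. The following lemma controls a change of $(v,H)$ at fixed $p$.

\begin{lemma}\label{lem:H}
Let $\epsilon=|H-H'|+|\log(v'/v)|\le1/\log n$. Uniformly in $p\in[0,1]$, the $j$th largest singular value of $\bD=\bD\{\bGa(v,H,p),\bGa(v',H',p)\}$ is at most $C\epsilon\log(en/j)$. In particular, $\|\bD\|\le C\epsilon\log n$ and $\|\bD\|_2\le C\epsilon\sqrt n$.
\end{lemma}

\begin{proof}
Assume $v=1$, and let $w_0,w_1$ be the two symbols. We have $w_0\ge c\sin^2t$. Differentiating $A$ with respect to $s$ gives, for some $c_0\in(0,1)$,
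\[
|\log(w_1/w_0)|\le C\epsilon\log(e/\sin t),\qquad|w_1-w_0|\le C\epsilon(\sin t)^{c_0-1}.
\]
Let $\deg P<n$ and $\int|P|^2w_0=1$. By Bernstein's inequality, $|P|\ge\|P\|_\infty/2$ on an interval of length $c/n$. Hence $\|P\|_\infty^2\le Cn^3$. For $n^{-3/c_0}\le\delta\le1$, splitting the integral at $\sin t=\delta$ gives
\begin{equation}\label{eq:split}
\left|\int|P|^2(w_1-w_0)\right|\le C\epsilon\Big\{\log(e/\delta)+\delta^{c_0}\sup_{\sin t<\delta}|P|^2\Big\}.
\end{equation}
The choice $\delta=n^{-3/c_0}$ yields $\|\bD\|\le C\epsilon\log n$, which settles $j\le4\log n+3$.

Now let $2\log n\le k<n$ and $\delta=k/(e^2\pi n)$, and restrict $P$ to the multiples of $(1-z)^k$. For $\sin t<\delta$, Taylor's formula and Bernstein's inequality give
\[
|P|\le\frac{(\pi n\delta)^k}{k!}\|P\|_\infty\le e^{-k}\|P\|_\infty\le C.
\]
So \eqref{eq:split} is at most $C\epsilon\log(en/k)$ on a subspace of codimension $k$. By the minimax principle, at most $2k$ eigenvalues of $\bD$ exceed this bound in absolute value.
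\end{proof}

\subsection{Auxiliary lemmas on Gaussian vectors}

If $\bB$ is Hermitian, then $\bZ^*\bB\bZ=\sum_jb_j\xi_j$, where the $b_j$ are the eigenvalues of $\bGa^{1/2}\bB\bGa^{1/2}$ and the $\xi_j$ are independent standard exponential variables. By Lyapunov's theorem, the standardized sum is asymptotically normal if $\max b_j^2=o(\sum b_j^2)$. We record two standard consequences.

\begin{lemma}\label{lem:LR}
Let $\bD=\bD(\bGa,\bGa')$ satisfy $\|\bD\|\to0$ and $\limsup\|\bD\|_2\le u$. Under $\bGa$, the log-likelihood ratio of $\bGa'$ to $\bGa$ is
\[
\bZ^*\bGa^{-1/2}\bD\bGa^{-1/2}\bZ-\tr\bD-\|\bD\|_2^2/2+o_{\PP}(1).
\]
If the probabilities of some events have lower limit at least $1-\alpha$ under one of the two laws, they have lower limit at least $\Phi(z_\alpha-u)$ under the other.
\end{lemma}

\begin{proof}
With $b_j$ the eigenvalues of $\bD$, the log-likelihood ratio is $\sum_j\{b_j\xi_j/(1+b_j)-\log(1+b_j)\}$, and Taylor's formula gives the expansion. Along a subsequence on which $\|\bD\|_2\to u_0\le u$, the limit law is $N(-u_0^2/2,u_0^2)$. The same holds with the two laws exchanged, since $b_j$ is then replaced by $-b_j/(1+b_j)$. The Neyman--Pearson lemma gives the last assertion.
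\end{proof}

\begin{lemma}\label{lem:pilot}
For large $n$, uniformly in $p\in[0,1]$ and $0\le x\le\log n$,
\[
\PP\left\{|\tilde H-H|+|\log(\tilde v/v)|>x/\sqrt n\right\}\le Ce^{-cx^2}.
\]
\end{lemma}

\begin{proof}
Both filters vanish at frequency zero, and $\sin^2(t)\{f(t)+g(t)\}$ is bounded. So $S_1/v$ and $S_2/v$ are sums of at most $n$ terms $b_j\xi_j$ with $0\le b_j\le C/n$. Bernstein's tail bound applies to each sum. The pilot estimators are smooth functions of $(S_1,S_2)$ near the expectation, and they return the true values there.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:eig}}

\begin{proof}
(i) The left-hand side of \eqref{eq:count} is $\nu_n(g-\lambda f)$, with $\lambda=\rho(\tau)$. The function $q^M$ is the squared modulus of a polynomial of degree $M$. Lemmas~\ref{lem:inertia} and~\ref{lem:compare} therefore give
\[
\nu_n(\psi_{\ell/2+L})-M\le\nu_n(g-\lambda f)\le\nu_n\{q^M(g-\lambda f)\}+M\le\nu_n(\psi_{\ell/2-L})+M.
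\]
Since $\ell\le C\log(1+1/\tau)$, Lemma~\ref{lem:model}~(ii) applies to both ends.

(ii) Take $\tau=y\ell_n/n$ with $y>0$ fixed. Then $\lambda\sim y^{-s}/\Delta_n$ and $\ell\sim\ell_n$. If $y>1$, the integral in \eqref{eq:count} is of order $\log n$ and the error is $\mathcal O(\log\log n)$. Hence $\mu_1>\lambda$ for large $n$.

If $y<1$, choose $\delta>0$ with $(1+M\delta)y<1$. Let $k=\lceil\delta n\rceil$, $a=e^{-2\tau}$ and
\[
U(z)=\left(\frac{1-a^kz^k}{1-az}\right)^M,\qquad\chi=|1-a^kz^k|^{2M}.
\]
Since $k\tau\to\infty$, $\chi\to1$ uniformly. By Lemma~\ref{lem:compare}, $\chi(g-\lambda f)$ is at most a positive constant times $|U|^2\psi_{\ell/2-L}$. Thus
\[
\nu_n\{\chi(g-\lambda f)\}\le\nu_{n+Mk}(\psi_{\ell/2-L}).
\]
As $(\ell-2L)\cot\tau\sim n/y$, the right-hand side vanishes for large $n$ by Lemma~\ref{lem:model}~(i). Hence $\bT_n(\chi g)\le\lambda\bT_n(\chi f)$, and $\mu_1\le\{1+o(1)\}\lambda$. Letting $y\to1$ from both sides ends the proof.
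\end{proof}

\subsection{Proof of Proposition~\ref{prop:info}}

From now on we write
\[
d=p+\Delta_n,\qquad K=\ell_n(d/\Delta_n)^{1/s}\asymp nd^{1/s}.
\]
Note that $K\ge\ell_n$.

\begin{proof}
(i) The count in \eqref{eq:count} is at most $C(1+n\tau)$. This gives $\mu_j\le C(n/j)^s$ for $j$ larger than a constant, and Proposition~\ref{prop:eig}~(ii) covers the other indices. We also have $\mu_j\le C/\Delta_n$. Now $|a_j|\le2$ if $\mu_j\le1$, and $0<a_j\le(p+1/\mu_j)^{-1}$ otherwise. Therefore
\begin{equation}\label{eq:aj}
d\,|a_j|\le\frac C{1+(j/K)^s},\qquad j=1,\dots,n,
\end{equation}
and $I_n\le CK/d^2$. Conversely, let $\tau=\min\{2K/n,\rho^{-1}(2)\}$. For large $n$ we have $n\tau\ge\max(2\ell_n,cK)$, while $\pi^{-1}\log\rho(\tau)\le\{1+o(1)\}\ell_n$. By \eqref{eq:count}, at least $cK$ eigenvalues exceed $\rho(\tau)\ge\max(2,c/d)$. For these, $a_j\ge(p+2/\mu_j)^{-1}\ge c/d$. So $I_n\asymp K/d^2$ and $\max a_j^2\le CI_n/K$.

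(ii) Passing to a subsequence, assume that $H$ converges and that $\ell_n/K=(\Delta_n/d)^{1/s}\to\theta\in[0,1]$. In limits, $s$ denotes the limiting exponent. For fixed $x>0$, put $\tau=xK/n$. Then $\tau\to0$ and $\rho(\tau)\sim1/(dx^s)$. Moreover, $\log\rho(\tau)/(\pi K)\to\theta$. Indeed, $\log\rho(\tau)\sim s\log n$ if $\theta>0$, and $\log\rho(\tau)=\mathcal O(\log n)=o(K)$ if $\theta=0$. With $x_j=(d\mu_j)^{-1/s}$, \eqref{eq:count} gives
\[
K^{-1}\#\{j:x_j<x\}\to\Lambda(x)=\frac1\pi\int_0^x(1-\theta/y)_+^{1/2}dy.
\]
The function $\Lambda$ is an increasing bijection from $[\theta,\infty)$ to $[0,\infty)$. Hence, for every $y>0$,
\[
x_{\lceil yK\rceil}\to\Lambda^{-1}(y)\qquad\text{and}\qquad d\,a_{\lceil yK\rceil}\to\{1-\theta^s+\Lambda^{-1}(y)^s\}^{-1}.
\]
By \eqref{eq:aj} and dominated convergence,
\begin{equation}\label{eq:limit}
\frac{d^2I_n}K\to\frac1\pi\int_\theta^\infty\frac{(1-\theta/x)^{1/2}}{(1-\theta^s+x^s)^2}\,dx>0.
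\end{equation}
The substitution $y=xK/\ell_n$ shows that $d^2/K$ times the right-hand side of \eqref{eq:Iasym} has the same limit. The last assertion follows from $\int_1^\infty y^{-2s}(1-1/y)^{1/2}dy=\mathrm B(2s-1,3/2)$.
\end{proof}

\subsection{A lemma on the scoring step}

Let $\vartheta=(v,H,p)$ be the true parameter, with $p\le1/2$, and let $I=I_n(H,p)$. The score for $p$ is $I\{\mS(\vartheta)-p\}=\sum_ja_j(\xi_j-1)$. By Proposition~\ref{prop:info}~(i),
\begin{equation}\label{eq:clt}
I^{1/2}\{\mS(\vartheta)-p\}\to N(0,1)
\end{equation}
in distribution, and the left-hand side has mean $0$ and variance $1$.

\begin{lemma}\label{lem:score}
Let $\vartheta'=(v',H',p')$ be deterministic. Assume that $p\to0$ and that $\epsilon=|H-H'|+|\log(v'/v)|=\mathcal O(n^{-1/2}\log n)$.\\
(i) If $p'=0$, then $\E\{\mS(\vartheta')-p\}^2=\mathcal O(d^2/\log n)$.\\
(ii) If $p'-p=o(d)$ and $\epsilon\sqrt K\log(1/d)\to0$, then $\E\{\mS(\vartheta')-\mS(\vartheta)\}^2=o(1/I)$.
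\end{lemma}

\begin{proof}
Primes denote quantities computed at $\vartheta'$. Note that $\Delta_n'\sim\Delta_n$. Let $\bB$ be the matrix of the quadratic form in $\mS(\vartheta')$. Put $\bGa''=\bGa(v',H',p)$, $\bD=\bD(\bGa'',\bGa)$ and $\bC=(\bGa'')^{1/2}\bB(\bGa'')^{1/2}$. Since \eqref{eq:model} is affine in $p$, the eigenvalues of $\bC$ are
\[
c_j=a_j'\{1+(p-p')a_j'\}/I'.
\]
As $\|\bD\|\to0$ by Lemma~\ref{lem:H}, we have
\[
\E\mS(\vartheta')=p+\tr(\bC\bD),\qquad\Var\mS(\vartheta')=\tr[\{\bC(\bI+\bD)\}^2]\sim\sum_jc_j^2.
\]
Let $\omega=d'+|p-p'|$. By \eqref{eq:aj}, $|c_j|\le C(\omega/K')\{1+(j/K')^{s'}\}^{-1}$. Von Neumann's trace inequality, Lemma~\ref{lem:H} and $s'>1$ then give
\begin{equation}\label{eq:bias}
|\E\mS(\vartheta')-p|\le\frac{C\epsilon\omega}{K'}\sum_{j=1}^n\frac{\log(en/j)}{1+(j/K')^{s'}}\le C\epsilon\,\omega\log(1/d'),
\end{equation}
and $\Var\mS(\vartheta')\le C\omega^2/K'$. In case (i), $\omega\sim d$ and $K'\asymp\log n$, which proves the claim.

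In case (ii), $d'\sim d$ and $K'\sim K$, so $I'\sim I$ by \eqref{eq:limit}. Also $c_j=\{1+o(1)\}a_j'/I'$ uniformly in $j$. Hence $\Var\mS(\vartheta')\sim1/I$, and the bias is $o(I^{-1/2})$ by \eqref{eq:bias}. The expectation of $\mS(\vartheta')$ is an affine function of the true $p$. Applying \eqref{eq:bias} at $p$ and at $p+d$ shows that its slope tends to $1$. This slope is the covariance of $\mS(\vartheta')$ with the score, so $\Cov\{\mS(\vartheta'),\mS(\vartheta)\}\sim1/I$. Therefore $\Var\{\mS(\vartheta')-\mS(\vartheta)\}=o(1/I)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:CI}}

\begin{proof}
The lower bounds use the identity of \citet{P61}, which follows from Fubini's theorem:
\begin{equation}\label{eq:pratt}
\E_H|\mC_n|=\int_{\mH}\PP_H(H'\in\mC_n)\,dH'.
\end{equation}
Consider any sequence $H=H_n$ in $\mH$ with $p(H)\le1/2$. The case $p(H)\ge1/2$ is identical after conjugation. Put $I=I_n\{H,p(H)\}$, so that $I\ge cn$, and let $H'\in\mH$ satisfy $|H'-H|=\mathcal O(I^{-1/2})$. Let $\bGa$ and $\bGa'$ be the covariance matrices at $H$ and $H'$, and let $\bGa_1=\bGa\{v(H),H,p(H')\}$.

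The eigenvalues of $\bD(\bGa,\bGa_1)$ are $\{p(H')-p(H)\}a_j$, which tend to zero uniformly by Proposition~\ref{prop:info}~(i). Moreover,
\[
\bD(\bGa,\bGa')=\bD(\bGa,\bGa_1)+\bGa^{-1/2}\bGa_1^{1/2}\,\bD(\bGa_1,\bGa')\,\bGa_1^{1/2}\bGa^{-1/2}.
\]
Lemma~\ref{lem:H} applies to $\bD(\bGa_1,\bGa')$. It follows that $\|\bD(\bGa,\bGa')\|\to0$ and
\begin{equation}\label{eq:dist}
\|\bD(\bGa,\bGa')\|_2=|p(H')-p(H)|\,I^{1/2}+\mathcal O(\sqrt n\,|H'-H|).
\end{equation}

(i) For $|H'-H|\le I^{-1/2}$, \eqref{eq:dist} is at most a constant $C(\eta)$. The sequences being arbitrary, Lemma~\ref{lem:LR} gives $\PP_H(H'\in\mC_n)\ge\Phi(z_\alpha-C)-o(1)$ uniformly over such pairs. By \eqref{eq:pratt}, $\E_H|\mC_n|\ge cI^{-1/2}$. Since $p(H)\asymp H-h$, Proposition~\ref{prop:info}~(i) concludes.

(ii) Take $H=h$ and $H'=h+ur_n/\kappa$, with $u>0$ fixed and $r_n=r_n(h)$. Since $\sqrt n\,r_n\to0$, \eqref{eq:dist} tends to $u$. By \eqref{eq:pratt}, Lemma~\ref{lem:LR} and Fatou's lemma,
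\[
\liminf_{n\to\infty}\frac{\kappa\E_h|\mC_n|}{r_n}\ge\int_0^\infty\Phi(z_\alpha-u)\,du=(1-\alpha)z_\alpha+\Phi'(z_\alpha).
\]

(iii) We first check coverage along an arbitrary sequence $H=H_n$. By Lemma~\ref{lem:pilot}, $|\tilde H-H|\le e_n$ outside an event of probability at most $Ce^{-c\log^2n}$. By symmetry and by passing to subsequences, it suffices to treat \eqref{eq:interval} when $H-h\le2e_n$. Then $p=\kappa(H-h)\{1+\mathcal O(e_n)\}$. So, for large $n$, this interval contains $H$ as soon as
\begin{equation}\label{eq:cover}
\tilde p-p\ge-z_\alpha r_n-\delta_np/2.
\end{equation}
Along a further subsequence, either $p=o(\Delta_n)$ or $p\ge c\Delta_n$. In the first case, Lemma~\ref{lem:score}~(ii) and \eqref{eq:clt} give $(\tilde p-p)/r_n\to N(0,1)$, so \eqref{eq:cover} has probability at least $1-\alpha-o(1)$. In the second case, $r_n=\mathcal O(p/\sqrt{\log n})$, and $\tilde p-p=\mathcal O_{\PP}(p/\sqrt{\log n})$ by Lemma~\ref{lem:score}~(i). The probability of \eqref{eq:cover} then tends to $1$. The intervals are therefore honest.

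Under $H=h$,
\[
\E_h|\mC_n|\le\kappa^{-1}(1+\delta_n)\,r_n\E_h(\tilde p/r_n+z_\alpha)_++Ce^{-c\log^2n}.
\]
By \eqref{eq:clt}, $\tilde p/r_n$ is bounded in $L^2$ and asymptotically standard normal. The expectation on the right thus tends to $(1-\alpha)z_\alpha+\Phi'(z_\alpha)$. The last term is $o(r_n)$, and (ii) gives the matching lower limit. The other endpoint is symmetric.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}

\begin{proof}
(i) Fix $\delta>0$. By Lemma~\ref{lem:pilot}, with probability at least $1-\delta$ the pair $(\bar v,\bar H)$ lies in a deterministic set of bounded cardinality on which $\epsilon=\mathcal O(n^{-1/2})$. Lemma~\ref{lem:score}~(i) and a union bound then give $\mS(\bar v,\bar H,0)-p=\mathcal O_{\PP}(d/\sqrt{\log n})$. Near $p$, the spacing of the grid in Step~2 is of order $d/\sqrt{\log n}$.

Hence, with probability at least $1-2\delta$ for large $n$, the triple $(\bar v,\bar H,\bar p)$ lies in a deterministic set of bounded cardinality whose elements satisfy $p'-p=o(d)$ and
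\[
\epsilon\sqrt K\log(1/d)=\mathcal O\{d^{1/(2s)}\log(1/d)\}\to0.
\]
By Lemma~\ref{lem:score}~(ii) and another union bound, $\hat p=\mS(\vartheta)+o_{\PP}(I^{-1/2})$. The two assertions now follow from \eqref{eq:clt} and from Lemma~\ref{lem:LR} with $\bD=uI^{-1/2}\bGa^{-1/2}(\partial_p\bGa)\bGa^{-1/2}$.

(ii) Since $\bar H-H=\mathcal O_{\PP}(n^{-1/2})$, the ratio $r_n(\bar H)/r_n(H)$ tends to $1$ in probability. For $p=ur_n=o(\Delta_n)$ we have $I\sim r_n^{-2}$. By (i), $\hat p/r_n(\bar H)\to N(u,1)$, which gives the level and the power. Lemma~\ref{lem:LR}, applied to the acceptance region of any competing test, bounds the upper limit of its power by $1-\Phi(z_\alpha-u)$.
\end{proof}

\end{document}
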